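# Recovering Risk Aversion from Thompson Sampling in Gaussian Entropic Risk Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse player in a multi-armed bandit (MAB) problem gives her algorithm a risk parameter $\gamma$, which is usually private. We ask how accurately an observer of the arms and rewards can recover $\gamma$ from one run of the Thompson sampling algorithm ERTS, and we answer for every Gaussian instance. After $n$ rounds the optimal error is generically of order $(\log n)^{-3/2}$, with an explicit constant. On the remaining instances it is of order $(\log n)^{-1}$, $n^{-1/2}$ or $n^{-1}$. In all four cases, maximum likelihood is asymptotically optimal and the same likelihood-ratio confidence set is asymptotically exact.

## 1 Introduction

In a stochastic MAB, a player repeatedly pulls one of $K$ arms and sees only that arm's reward. She must keep trying arms that look inferior, because her estimates of them may be wrong. In applications such as portfolio selection she also cares about the variability of her rewards. Ang, Lim and Chang (2021) model this by entropic risk with a parameter $\gamma$, and propose Entropic Risk Thompson Sampling (ERTS) for Gaussian arms.

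The only input of ERTS that describes the player is $\gamma$. An experimenter may want to measure it, and an auditor may want to check that a manager used the value her client asked for. If the player knew the arms, her choices would only place $\gamma$ in the interval on which her favourite arm is optimal, as in the lottery menus of Holt and Laury (2002). If one arm had both the highest mean and the lowest variance, her choices would reveal nothing.

A player who is learning reveals more, since $\gamma$ affects when she returns to an inferior arm. This paper determines how much more.

### 1.1 Related Work

Sani et al. (2012) studied mean-variance bandits, and Zhu and Tan (2020) gave Thompson sampling algorithms for them. Ang et al. (2021) adapted this approach to entropic risk. Chang (2026) treats nonparametric Thompson sampling for continuous risk functionals. These works take the risk parameter as given and study regret. We use the definition of ERTS but none of their regret bounds.

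Chan et al. (2019) and Sadek et al. (2026) infer preferences from a learning agent. Petriconi et al. (2026) consider an observer of Thompson sampling who does not see the rewards. For risk-neutral Thompson sampling, Fan and Glynn (2022) obtained limit theorems for pull counts from the nearly geometric times between suboptimal pulls. Fan and Glynn (2021) and Kuang and Wager (2024) derived diffusion limits, and Han (2026) described the pull counts of tied optimal arms. We borrow both the waiting-time and the diffusion viewpoints.

The closest results are those of Guo et al. (2022) and Aubert et al. (2023). Guo et al. estimate reward gaps from the actions of elimination and UCB algorithms. With rewards hidden, the optimal error is the inverse square root of the number of pulls, which is $(\log n)^{-1/2}$ under logarithmic regret. Aubert et al. estimate the learning rate of Exp3 by maximum likelihood. They prove a logarithmic lower bound for constant learning rates and a two-armed upper bound for vanishing ones, and leave the tightness of both open. To our knowledge, neither the optimal rate nor a limit distribution was known for estimating a preference parameter from one run of Thompson sampling.

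### 1.2 Contributions

- **Exact rates on every instance.** We divide the Gaussian instances into four types and find the optimal rate for each. Generically, $\gamma$ is recovered to within order $(\log n)^{-3/2}$, although the inferior arms have been sampled only $O(\log n)$ times.
- **One optimal procedure.** The maximum likelihood estimator needs no knowledge of the instance or its type. It matches a lower bound, including the constant, that also applies to observers who know the instance. Its likelihood-ratio statistic always has a $\chi^2_1$ limit.

Section 2 formulates the problem and Section 3 defines the estimator. Section 4 states the results, Section 5 outlines the proofs, and Section 6 concludes. Appendix A contains the full proofs.

## 2 Problem formulation

Write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$ and $h(x)=\frac12(x-1-\log x)$.

**Definition 1.** The *entropic risk* of $X$ at level $\gamma>0$ is $\mathrm{ER}_\gamma(X)=\gamma^{-1}\log\mathbb E e^{-\gamma X}$. For $X\sim\mathcal N(\mu,v)$ it equals $-\mu+\gamma v/2$.

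An instance consists of $K\ge2$ arms $\mathcal N(\mu_i,v_i)$ with variances $v_i>0$. Let $\mathcal O$ be the set of arms of least entropic risk at level $\gamma$, labelled so that $1\in\mathcal O$. Let $A_t$ be the arm played in round $t$, and $T_{i,t}$ the number of pulls of arm $i$ in the first $t$ rounds.

The player runs ERTS with parameter $\gamma$. The observer sees the arms and rewards of the first $n$ rounds, but not the algorithm's internal samples. He knows a compact interval $G\subset(0,\infty)$ with $\gamma$ in its interior. We write $\mathbb P_g$ for the law of his record when the parameter is $g$. Unmarked probabilities refer to $\gamma$.

**Definition 2.** The *type* and *rate* $r_n$ of the instance at $\gamma$ are as follows.

| Type | Condition | $r_n$ |
|---|---|---|
| regular | $\mathcal O=\{1\}$, and $v_i-v_1\ne\gamma v_1^2(\mu_1-\mu_i)$ for some $i$ | $(\log n)^{3/2}$ |
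| critical | $\mathcal O=\{1\}$, and $v_i-v_1=\gamma v_1^2(\mu_1-\mu_i)$ for all $i$ | $\log n$ |
| indifferent | two optimal arms have different distributions | $n$ |
| duplicated | there are several optimal arms, all with the same distribution | $\sqrt n$ |

## 3 The Estimator

Let $X_{i,s}$ be the reward from the $s$th pull of arm $i$. After $s$ pulls, the updates of Ang et al. (2021) leave the arm in the state $z_{i,s}=(m_{i,s},v_{i,s})$, where
$$m_{i,s}=\frac1s\sum_{r\le s}X_{i,r},\qquad v_{i,s}=\frac{1+\sum_{r\le s}(X_{i,r}-m_{i,s})^2}{s+1}.$$

> **Algorithm 1: ERTS with parameter $g$** (Ang et al., 2021).
> Play each arm once. Then, in each round $t>K$:
> 1. For each arm $i$, with $s=T_{i,t-1}$, independently draw $\theta_i\sim\mathcal N(m_{i,s},1/s)$ and a Gamma variable $\kappa_i$ with shape $(s+1)/2$ and rate $(s+1)v_{i,s}/2$.
> 2. Put $W_i=1/\kappa_i$ and play the arm with the largest index $Y_i(g)=\theta_i-gW_i/2$.

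Let $p_{t,a}(g)>0$ be the probability that this rule selects arm $a$, given the record before round $t$. The observer can evaluate it for every $g$.

> **Algorithm 2: Maximum likelihood for ERTS.**
> 1. Compute $\ell_n(g)=\sum_{t=K+1}^n\log p_{t,A_t}(g)$.
> 2. Return a maximiser $\hat\gamma_n$ of $\ell_n$ over $G$.
> 3. For a chosen $b>0$, return $\mathcal C_n=\{g\in G:2(\ell_n(\hat\gamma_n)-\ell_n(g))\le b^2\}$.

Put $\Lambda_n(g)=\ell_n(g)-\ell_n(\gamma)$. The reward densities cancel from the likelihood ratio, so $d\mathbb P_g/d\mathbb P_\gamma=e^{\Lambda_n(g)}$.

## 4 Error Bounds for the Estimator and Lower Bounds

When $\mathcal O=\{1\}$, define for $i\ne1$
$$J_i(g)=\min_{w>0}\Big\{\tfrac12\Big(\big(\mu_1-\mu_i+\tfrac g2(w-v_1)\big)^+\Big)^2+h(v_i/w)\Big\}.$$
Write $J_i=J_i(\gamma)$. Let $w_i$ be the minimiser at $g=\gamma$, and put $\lambda_i=\mu_1-\mu_i+\gamma(w_i-v_1)/2$.

**Theorem 1 (Upper Bound).** Fix any Gaussian instance. There are random variables $V_n,Z_n$, on a possibly enlarged probability space, with the following properties.

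1. Every subsequence has a further subsequence along which $(V_n,Z_n)\Rightarrow(V,Z)$, where $0<V<\infty$ almost surely and $Z\sim\mathcal N(0,1)$ is independent of $V$.
2. Uniformly for bounded $u$,
$$\Lambda_n(\gamma+u/r_n)=u\sqrt{V_n}\,Z_n-\tfrac12u^2V_n+o_P(1).$$
3. The estimator and the confidence set satisfy
$$r_n(\hat\gamma_n-\gamma)=\frac{Z_n}{\sqrt{V_n}}+o_P(1),\qquad 2\Lambda_n(\hat\gamma_n)\Rightarrow\chi_1^2,\qquad r_n\operatorname{diam}\mathcal C_n=\frac{2b}{\sqrt{V_n}}+o_P(1).$$
In particular, $\mathbb P(\gamma\in\mathcal C_n)\to\mathbb P(|Z|\le b)$.

In the regular case, $V_n$ converges in probability to
$$V=\sum_{i\ne1}\frac{J_i'(\gamma)^2}{3J_i^3}=\sum_{i\ne1}\frac{\lambda_i^2(w_i-v_1)^2}{12J_i^3}.$$
In the critical case, with independent standard Brownian motions $B_i$,
$$V_n\Rightarrow\sum_{i\ne1}\frac{\Gamma_i}{J_i^2}\int_0^1B_i(r)^2\,dr,\qquad 
\Gamma_i=\frac{(\mu_1-\mu_i)^2\,(\gamma^2v_i+2v_i^2/v_1^4)}{\big(\gamma^2+2(2v_i-v_1)/v_1^3\big)^2}.$$

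**Remark.** When the optimal arm is unique, we also prove that $T_{i,n}/\log n\to1/J_i$ almost surely. In the regular case the error therefore scales as the number of suboptimal pulls to the power $-3/2$. If $\mu_1$ is the unique largest mean, then as $\gamma\to0^+$ the constant $V$ tends to $\frac23\sum_{i\neq1}(v_i-v_1)^2/(\mu_1-\mu_i)^4$.

For an example, take the arms $\mathcal N(1,1)$ and $\mathcal N(0,2)$. Every risk-averse player prefers the first. Nevertheless ERTS reveals each $\gamma\ne1$ with error of order $(\log n)^{-3/2}$, and the critical value $\gamma=1$ with error of order $(\log n)^{-1}$. The function $J_2$ peaks at $1$, so there are pairs of parameters on opposite sides of $1$ with the same limit of $T_{2,n}/\log n$. The likelihood separates these too.

The next theorem shows that no observer does better.

**Theorem 2 (Lower Bound).** Fix any Gaussian instance and $c>0$. For all estimators $\tilde\gamma_n$, including those that depend on the instance,
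$$\lim_{M\to\infty}\liminf_{n\to\infty}\Big\{\sup_{|g-\gamma|\le M/r_n}\mathbb P_g\big(r_n|\tilde\gamma_n-g|>c\big)-\mathbb P_\gamma\big(r_n|\hat\gamma_n-\gamma|>c\big)\Big\}\ge0 .$$
Equality holds for $\tilde\gamma_n=\hat\gamma_n$.

**Remark.** By Theorem 1, the subtracted probability stays bounded away from zero. Thus all four rates are optimal, and knowing the reward distributions does not improve the local minimax error. Both theorems concern a fixed instance and are not uniform over instances.

## 5 Proof Outlines for Theorems 1 and 2

**Theorem 1.** Suppose first that the optimal arm is unique. After its $s$th pull, an inferior arm $i$ waits for a nearly exponential time. The logarithm of the mean of this time is about $sJ_i(\gamma)$, with $J_i$ evaluated at the arm's current state. The observer knows that state, so the noise in the rewards does not obscure $\gamma$. The waiting time carries Fisher information about $s^2J_i'(\gamma)^2$, and summing up to $s=\log n/J_i$ gives $V\log^3n$.

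In the critical case every $J_i'(\gamma)$ vanishes. The information then comes from the fluctuations of the state, and $sJ_i'(\gamma)$ is replaced by a random walk. The same fluctuations separate distant parameters with equal values of $J_i$.

When several arms are optimal, each receives a share of the rounds that is bounded away from zero in probability. Their indices fluctuate on the scale $n^{-1/2}$. A late round carries information of order $n$ if their variances differ, and of order $1$ otherwise. A diffusion limit shows that the normalised score is asymptotically independent of the accumulated information.

**Theorem 2.** Parts 1 and 2 of Theorem 1 give local asymptotic mixed normality (Jeganathan, 1982) along subsequences. We apply the classical flat-prior argument to the limiting Gaussian experiment (Le Cam and Yang, 2000).

## 6 Conclusion

One run of ERTS reveals its user's risk aversion on every Gaussian instance. We found the four possible rates and a single procedure that is optimal for all of them. With several optimal arms we have not shown that $V_n$ has a unique limit law, although the rates, coverage and optimality do not depend on this. Other open questions are whether coverage is uniform near the boundaries between types, and what changes when the player's sampling variance must also be estimated.

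## Appendix A.

Throughout, $L=\log n$. The positive constants $c,C$ may depend on the instance, $\gamma$ and $G$. In almost sure statements they may also depend on the sample path. We write $c_n,C_n$ for positive random variables such that $1/c_n$ and $C_n$ are $O_P(1)$. None of these depends on $g$. "With high probability" means with probability tending to one.

Draw all rewards $X_{i,s}$ in advance, and put $z_i=(\mu_i,v_i)$. The random walk
$$S_{i,s}=\sum_{r\le s}\big(X_{i,r}-\mu_i,\ (X_{i,r}-\mu_i)^2-v_i\big)$$
has step covariance $\Sigma_i=\operatorname{diag}(v_i,2v_i^2)$. Its coordinates satisfy
$$s(m_{i,s}-\mu_i)=S_{i,s}^{(1)},\qquad(s+1)(v_{i,s}-v_i)=1-v_i+S^{(2)}_{i,s}-(S^{(1)}_{i,s})^2/s.\tag{1}$$
Hence, almost surely, $S_{i,s}=O(\sqrt{s\log 2s})$ and $s(z_{i,s}-z_i)=S_{i,s}+O(\log2s)$.

For an arm with $s$ pulls and state $(m,v)$ in a compact subset of $\mathbb R\times(0,\infty)$, the Gaussian and Gamma Chernoff bounds give
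$$\mathbb P(|\theta-m|+|W-v|>\varepsilon)\le4e^{-cs\varepsilon^2},\qquad 0<\varepsilon\le1.\tag{2}$$

**Proof of Theorem 1.** Lemmas 6 and 10 below provide $V_n,Z_n$ satisfying part 1 and the two formulas for $V$. They also provide sets $U_n\subset G$ that eventually contain $[\gamma-M/r_n,\gamma+M/r_n]$ for each $M$, and such that
$$\sup_{g\in G\setminus U_n}\Lambda_n(g)\to-\infty\quad\text{in probability},\tag{3}$$
$$\Lambda_n(g)=u\sqrt{V_n}Z_n-\tfrac12u^2V_n+o_P(1)(1+u^2)\quad\text{uniformly in }g=\gamma+u/r_n\in U_n.\tag{4}$$
Part 2 follows from (4).

Every $g\in\mathcal C_n$, including $\hat\gamma_n$, has $\Lambda_n(g)\ge-b^2/2$. By (3) and (4), $\sup_{g\in\mathcal C_n}r_n|g-\gamma|=O_P(1)$. For bounded $u$, (4) reads
$$2\Lambda_n(\gamma+u/r_n)=Z_n^2-V_n\big(u-Z_n/\sqrt{V_n}\big)^2+o_P(1).$$
The vertex, height and level sets of this parabola give part 3. ∎

### A.1 Preliminary lemmas

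For an arm with $s$ pulls and state $z=(m,v)$, define
$$q_s(z,y,g)=\mathbb P(\theta-gW/2>y),\qquad F(w)=\tfrac12\big((y-m+gw/2)^+\big)^2+h(v/w),$$
and $J(z,y,g)=\min_{w>0}F(w)$. Let $\mathcal D$ be the set of $(z,y,g)$ with $v,g>0$ and $y>m-gv/2$.

**Lemma 3.** The function $J$ is continuous, vanishes off $\mathcal D$, and is positive and smooth on $\mathcal D$. On $\mathcal D$ the minimiser $w$ is unique and smooth, $\lambda=y-m+gw/2$ is positive, and
$$g\lambda=\frac{v-w}{w^2},\qquad\partial_yJ=\lambda,\qquad\partial_gJ=\frac{\lambda w}2,\qquad\nabla_zJ=\Big(-\lambda,\ \frac1{2w}-\frac1{2v}\Big).\tag{5}$$
Uniformly on compact subsets of $\mathcal D$,
$$\log q_s=-sJ+O(\log2s),\qquad\nabla_{(y,g)}\log q_s=-s\nabla_{(y,g)}J+O(1).$$

*Proof.* Put $l(w)=y-m+gw/2$, so that
$$F'(w)=\frac g2\,l(w)^++\frac{w-v}{2w^2}.$$
On $\mathcal D$, this is positive for $w\ge v$ and increases strictly from $-\infty$ on $(0,v]$. It therefore has one zero, at which $w<v$, $l>0$ and $F''>0$. The implicit function theorem and the envelope formula give smoothness and (5). The bound $0\le J\le F(v)$ gives the claims at and beyond the boundary of $\mathcal D$.

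The density of $W$ is $k_sw^{-1}e^{-(s+1)h(v/w)}$, where $k_s\asymp\sqrt s$ by Stirling's formula. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Then
$$q_s=\mathbb E\,\bar\Phi(\sqrt s\,l(W)),\qquad-\nabla_{(y,g)}q_s=\mathbb E\big[(1,W/2)\sqrt s\,\varphi(\sqrt s\,l(W))\big].$$
Each integrand in $w$ is at most $Cs(1+1/w)e^{-sF(w)}$, and $(1+1/w)e^{-4h(v/w)}$ is integrable. So the complement of a small neighbourhood of the minimiser contributes $O(e^{-s(J+c)})$.

Inside that neighbourhood, $\bar\Phi(\sqrt s\,l)=\varphi(\sqrt s\,l)(\sqrt s\,l)^{-1}(1+O(1/s))$. All three integrals are thus Laplace integrals with the same smooth, nondegenerate phase $F$. Laplace's method, whose relative error is locally uniformly $O(1/s)$, gives $q_s\asymp s^{-1/2}e^{-sJ}$ and
$$-\nabla_{(y,g)}q_s/q_s=s\lambda\,(1,w/2)+O(1).\qquad∎$$

**Lemma 4.** Almost surely, every arm is pulled infinitely often. For $j\notin\mathcal O$, both $T_{j,n}$ and $\sum_{t\le n}p_{t,j}(\gamma)$ are almost surely $O(L)$.

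*Proof.* We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15). For adapted events, the number that occur and the sum of their conditional probabilities are almost surely either both finite or asymptotically equivalent.

Let $y=\sup_{j,s}m_{j,s}<\infty$. Each index is below $y$ with probability at least $1/2$. If arm $i$ stopped at $s$ pulls, then $p_{t,i}(\gamma)\ge2^{-K}q_s(z_{i,s},y,\gamma)>0$ from then on, a contradiction. Hence all states converge.

For $j\notin\mathcal O$, (2) now gives $p_{t,j}(\gamma)\to0$, so $T_{j,t}=o(t)$. Eventually some optimal arm has at least $t/(2K)$ pulls. Comparing its index with that of arm $j$ gives $p_{t,j}(\gamma)\le8e^{-cT_{j,t-1}}$ for large $t$, with deterministic $c$. Only finitely many pulls of arm $j$ therefore occur while $T_{j,t-1}\ge(2/c)\log t$. ∎

### A.2 A unique optimal arm

Assume $\mathcal O=\{1\}$. In this subsection $i$ ranges over the other arms. Put $y(g)=\mu_1-gv_1/2$, so that $J_i(g)=J(z_i,y(g),g)$. Define
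$$G_0=\{g\in G:J_i(g)\ge J_i/3\text{ for all }i\},\qquad\psi(d)=e^d-1-d,$$
$$Q_{i,s}(g)=q_s(z_{i,s},y(g),g),\qquad d_{i,s}(g)=\log\frac{Q_{i,s}(g)}{Q_{i,s}(\gamma)},\qquad d^*(g)=\max_{i,\ s\le T_{i,n}}|d_{i,s}(g)|.$$
The set $G_0$ is a compact neighbourhood of $\gamma$. Risk gaps are affine in $g$, so arm 1 is uniquely optimal on its convex hull. We write $\sum'$ for the sum over $i$ and $1\le s<T_{i,n}$, and omit the subscripts $i,s$ inside such sums.

**Lemma 5 (Reduction to exponential waiting times).** ERTS can be constructed together with independent standard exponential variables $E_{i,s}$, independent of the rewards, so that almost surely:

(a) $T_{i,n}\sim L/J_i$.

(b) $\sup_{G\setminus G_0}\Lambda_n\to-\infty$.

(c) For large $n$, on $G_0$,
$$\Lambda_n\le\sum\nolimits'(1-E)d-\tfrac12\sum\nolimits'E\psi(d)+C+Cd^*\log L.$$

(d) Uniformly over $g\in G_0$ with $|g-\gamma|+d^*(g)\le L^{-1/4}$,
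$$\Lambda_n=\sum\nolimits'(1-E)d-\sum\nolimits'E\psi(d)+o(1).$$

*Proof.* Give each arm $i$ an independent unit-rate Poisson clock with spacings $E_{i,1},E_{i,2},\dots$. In round $t$, run clock $i$ at speed $p_{t,i}(\gamma)$. Stop all clocks at the first ring or at time $-\log p_{t,1}(\gamma)/(1-p_{t,1}(\gamma))$, whichever comes first. Play the arm whose clock rang, or arm 1 if none did. By memorylessness, this produces the law of ERTS.

Let $\tau_t$ be the duration of round $t$, and $e_{t,i}=\tau_tp_{t,i}(\gamma)$. Call the rounds with $T_{i,t-1}=s$ *block* $(i,s)$. By construction,
$$\sum_{t\in\text{block }(i,s)}e_{t,i}=E_{i,s}.\tag{6}$$
By Borel–Cantelli, $s^{-2}\le E_{i,s}\le2\log s$ eventually. Also $\tau_t=1+O(1-p_{t,1}(\gamma))$ when $A_t=1$, and $\tau_t\le2$ for all large $t$. Lemma 4 gives $\sum_{t\le n}\tau_t\sim n$.

(a) By Lemma 4, (1) and (2), for large $t$ the index $Y_1(g)$ is within $t^{-1/4}$ of $y(g)$ except with probability $e^{-c\sqrt t}$. Outside this exception, arm $i$ can win only if $Y_i(g)>y(g)-t^{-1/4}$. It does win if its index is the only one above $y(g)+t^{-1/4}$.

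Since $s=T_{i,t-1}=O(\log t)$, Lemma 3 shows that $Q_{i,s}(g)\ge t^{-C}$. It also shows that moving the threshold by $t^{-1/4}$ changes $\log q_s$ by $O(t^{-1/5})$. Hence, uniformly on $G_0$,
$$p_{t,i}(g)=Q_{i,s}(g)\Big(1+O\Big(t^{-1/5}+\sum_{j\ne1}Q_{j,T_{j,t-1}}(g)\Big)\Big).$$
The error tends to zero. By (6), block $(i,s)$ has total duration $(1+o(1))E_{i,s}/Q_{i,s}(\gamma)=e^{sJ_i+o(s)}$. Summing over blocks proves (a). Substituting (a) back gives, on $G_0$ and for large $t$,
$$p_{t,i}(g)=Q_{i,s}(g)\big(1+O(t^{-1/5})\big)\le t^{-1/4}.\tag{7}$$

(b) Suppose $J_i(g)<J_i/3$, and let $y'$ solve $J(z_i,y',g)=2J_i/5$. The points $(z_i,y',g)$ lie in a compact subset of $\mathcal D$, and $y'-y(g)\ge c$. By (a) and Lemma 3, uniformly for large $t$,
$$1-p_{t,1}(g)\ge\mathbb P\big(Y_1(g)\le y'<Y_i(g)\mid\text{past}\big)\ge t^{-1/2}.$$
Arm 1 is played in all but $O(L)$ rounds, so $\ell_n(g)\le-\sqrt n$ eventually. In contrast, Lemma 4 and (7) give $\ell_n(\gamma)\ge-CL^2$.

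(c) Write $d_i=d_{i,T_{i,t-1}}(g)$. We compare the contribution of round $t$ to $\Lambda_n(g)$ with
$$\sum_i\big[\mathbf 1\{A_t=i\}d_i-e_{t,i}(e^{d_i}-1)\big]=\sum_i\big[(\mathbf 1\{A_t=i\}-e_{t,i})d_i-e_{t,i}\psi(d_i)\big].\tag{8}$$
If $A_t\ne1$, the difference is $O(t^{-1/5})$ by (7). If $A_t=1$, expanding $\log(1-\sum_ip_{t,i})$ and using (7) bounds it by $Ct^{-1/5}\sum_ie_{t,i}(1+e^{d_i})$. Since $e^d\le2+2\psi(d)$, in both cases the absolute difference is at most
$$Ct^{-1/5}\sum_i\big[\mathbf 1\{A_t=i\}+e_{t,i}+e_{t,i}\psi(d_i)\big].\tag{9}$$
On block $(i,s)$ we have $t^{-1/5}\le Ce^{-cs}$. By (6), the first two terms of (9) therefore have a finite sum over all $t$. For large $t$, the third is at most $\frac12\sum_ie_{t,i}\psi(d_i)$. The finitely many earlier rounds contribute a bounded amount.

Now sum over blocks using (6). The complete blocks give the two sums in (c). Each incomplete block gives at most $E_{i,T_{i,n}}d^*\le Cd^*\log L$.

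(d) Here $\psi(d_i)\le1$, so (9) is dominated by a summable sequence. For each fixed $t$, the difference from (8) tends to zero as $g\to\gamma$. Dominated convergence makes the total difference $o(1)$. The incomplete blocks contribute $O(L^{-1/4}\log L)$. ∎

**Lemma 6.** In the regular and critical cases, (3), (4), part 1 of Theorem 1 and the formulas for $V$ hold.

*Proof.* **Step 1: expansion of $d_{i,s}$.** Put $\mathcal J(z,g)=J(z,y(g),g)$. Lemma 3, (1) and Taylor's theorem give, almost surely and uniformly on the convex hull of $G_0$,
$$d_{i,s}'(g)=-sJ_i'(g)-\partial_g\nabla_z\mathcal J(z_i,g)\cdot S_{i,s}+O(\log2s).\tag{10}$$
The finitely many $s$ with $z_{i,s}$ far from $z_i$ affect only the constant. Integrating,
$$d_{i,s}(g)=(g-\gamma)\big(f_{i,s}(g)+O(\log2s)\big),\qquad f_{i,s}(g)=a_i(g)s+b_i(g)\cdot S_{i,s}.$$
Here $-a_i$ and $-b_i$ are the difference quotients of $J_i(\cdot)$ and $\nabla_z\mathcal J(z_i,\cdot)$ between $\gamma$ and $g$, extended smoothly to $g=\gamma$.

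The vector $b_i(g)$ never vanishes. Indeed, by (5), $\nabla_z\mathcal J(z_i,g)$ determines $(\lambda,w)$, which in turn determines $g=(v_i-w)/(\lambda w^2)$. So the map $g\mapsto\nabla_z\mathcal J(z_i,g)$ has a smooth left inverse. It is therefore injective with nonzero derivative, and $\min_{G_0}|b_i|>0$.

**Step 2: localisation.** Put $N_i=\lfloor L/J_i\rfloor$ and $\zeta_{i,s}=(s/L,\ S_{i,s}/\sqrt L)\in\mathbb R^3$. Then $\max_{s\le2N_i}|\zeta_{i,s}|=O_P(1)$. Doob's inequality, applied conditionally on the rewards, and Lemma 5(a) give
$$\begin{aligned}
L^{-1/2}\sum_{s<T_{i,n}}(1-E_{i,s})\zeta_{i,s}&=L^{-1/2}\sum_{s\le N_i}(1-E_{i,s})\zeta_{i,s}+o_P(1)=O_P(1),\\
L^{-1}\sum_{s<T_{i,n}}E_{i,s}\zeta_{i,s}\zeta_{i,s}^\top&=L^{-1}\sum_{s\le N_i}\zeta_{i,s}\zeta_{i,s}^\top+o_P(1).
\end{aligned}\tag{11}$$
By Donsker's theorem, the last matrix converges in law to the Gram matrix in $L^2[0,1/J_i]$ of the function $r\mapsto r$ and two independent nondegenerate Brownian motions. This limit is almost surely positive definite.

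Let
$$\rho=\rho(g)=|g-\gamma|\Big(L\max_i|a_i(g)|+\sqrt L\Big).$$
We have $f_{i,s}=(La_i,\sqrt L\,b_i)\cdot\zeta_{i,s}$ and $|b_i|\ge c$. Hence, with high probability and throughout $G_0$,
$$d^*\le C_n\rho,\qquad\sum\nolimits'Ed^2\ge c_nL\rho^2,\qquad\Big|\sum\nolimits'(1-E)d\Big|\le C_n\rho\sqrt L\log L.$$
In the last bound, the remainders of Step 1 contribute $O(|g-\gamma|L\log L)$. Since $\psi(d)\ge d^2/(2+|d|)$, Lemma 5(c) yields
$$\Lambda_n(g)\le C+C_n\rho\sqrt L\log L-c_nL\min\{\rho,\rho^2\}.$$
Together with Lemma 5(b), this proves (3) for
$$U_n=\{g\in G_0:\rho(g)\le L^{-1/2}\log^2L\}.$$

By (5), $-a_i(\gamma)=J_i'(\gamma)=\lambda_i(w_i-v_1)/2$. This vanishes exactly when $F'(v_1)=0$. Since arm $i$ is suboptimal, that is equivalent to $v_i-v_1=\gamma v_1^2(\mu_1-\mu_i)$. Thus some $a_i(\gamma)\ne0$ in the regular case, while all $a_i(g)=O(|g-\gamma|)$ in the critical case. In both cases $\rho=O(L^{-1/2})$ for $|g-\gamma|\le M/r_n$, so $U_n$ eventually contains this interval.

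**Step 3: local expansion.** The set $U_n$ lies in the interval $|g-\gamma|\le L^{-1}\log^2L$. On this interval and for $s\le2N_i$, (10) gives
$$R_{i,s}(g):=d'_{i,s}(g)-f_{i,s}(\gamma)=O(\log^2L).$$
These remainders depend only on the rewards. Conditionally on the rewards, Doob's inequality gives
$$\mathbb E\int_{|g-\gamma|\le L^{-1}\log^2L}\ \max_{k\le2N_i}\Big|\sum_{s\le k}(1-E_{i,s})R_{i,s}(g)\Big|\,dg=O(L^{-1/2}\log^4L).$$
So $\sum'(1-E)d=(g-\gamma)\sum'(1-E)f(\gamma)+o_P(1)$ uniformly on $U_n$.

On $U_n$ we also have $d^*\le C_nL^{-1/2}\log^2L$. Moreover, $\sum'Ef(\gamma)^2\ge c_nL^2$, whereas $\sum'E\sup_g R^2=O(L\log^4L)$. Consequently
$$\sum\nolimits'E\psi(d)=\big(\tfrac12+o_P(1)\big)(g-\gamma)^2\sum\nolimits'Ef(\gamma)^2.$$
Lemma 5(d) and (11) now give (4), with
$$V_n=r_n^{-2}\sum_i\sum_{s\le N_i}f_{i,s}(\gamma)^2,\qquad Z_n=\frac1{r_n\sqrt{V_n}}\sum_i\sum_{s\le N_i}(1-E_{i,s})f_{i,s}(\gamma).$$

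**Step 4: limits.** The variable $V_n$ depends only on the rewards. Given the rewards, $Z_n$ is a normalised weighted sum of i.i.d. variables whose largest weight is $O_P(L^{-1/2})$. By Lyapunov's theorem, $Z_n$ is asymptotically standard normal and independent of $V_n$.

In the regular case, $f_{i,s}(\gamma)=-sJ_i'(\gamma)+o(s)$, which gives the stated $V$.

In the critical case, $f_{i,s}(\gamma)=b_i(\gamma)\cdot S_{i,s}$, with $b_i(\gamma)=(\lambda',\,w'/(2v_1^2))$. Primes here denote derivatives in $g$ along $y(g)$. Differentiate $\lambda=\mu_1-\mu_i+g(w-v_1)/2$ and $g\lambda=(v_i-w)/w^2$ at $w=v_1$. This gives
$$\lambda'=\frac{\gamma w'}2,\qquad w'=-\frac{2(\mu_1-\mu_i)}{\gamma^2+2(2v_i-v_1)/v_1^3}.$$
Hence $b_i(\gamma)^\top\Sigma_ib_i(\gamma)=\Gamma_i$, and Donsker's theorem gives the stated limit. ∎

### A.3 Several optimal arms

Assume now that $\{1,2\}\subset\mathcal O$.

**Lemma 7 (No optimal arm is starved).** For $i\in\mathcal O$, both $\log(t/T_{i,t})$ and $T_{i,t}|z_{i,T_{i,t}}-z_i|^2$ have expectations bounded uniformly in $t\ge K$.

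*Proof.* Let
$$R=\max_{j\in[K],\ s\le t}\frac{\sqrt s\,|z_{j,s}-z_j|}{\log^{1/4}(et/s)}.$$
By (1) and Doob's inequality, the maximum of the numerator over any dyadic range of $s$ has bounded tenth moment. Summing over the ranges $s\asymp t2^{-k}$ gives $\mathbb ER^{10}\le C\sum_{k\ge0}(1+k)^{-5/2}\le C$.

Take a small $\delta\ge1/t$. Put $l=\log(1/\delta)$ and $y=\mu_1-\gamma v_1/2+(\delta t)^{-1/2}$. Condition on the rewards and suppose $R\le l^{1/5}$. Following the threshold argument of Agrawal and Goyal (2013), we count two kinds of rounds up to time $t$.

*Rounds in which the winning index exceeds $y$.* Any arm $j$ with $s\ge\delta^{1/4}t$ pulls has $\sqrt s\,(y-m_{j,s}+\gamma v_{j,s}/2)\ge\frac12\delta^{-3/8}$. By (2), its index exceeds $y$ with probability at most $\delta^{1/4}$. At most $K\delta^{1/4}t$ sampling rounds go to arms with fewer pulls. So the expected number of these rounds is at most $2K\delta^{1/4}t$.

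*Rounds in which arm $i$ has $s\le\delta t$ pulls and every other index is at most $y$.* In such a round, arm $i$ is played with probability at least $q=q_s(z_{i,s},y,\gamma)$. Since $\mathbb P(W_i\le v_{i,s})\ge c$, for small $\delta$ we have
$$q\ge c\,\bar\Phi\big(1+Cl^{1/5}\log^{1/4}(et/s)\big)\ge\sqrt{s/t}.$$
The last step uses $l\le\log(t/s)$ and $\frac25+\frac12<1$. The expected number of these rounds is at most $\sum_{s\le\delta t}\sqrt{t/s}\le2\sqrt\delta\,t$.

If $T_{i,t}\le\delta t$, every round after the first $K$ is of one of these kinds. Markov's inequality gives
$$\mathbb P(T_{i,t}\le\delta t)\le C\delta^{1/4}+\mathbb P(R>l^{1/5})\le Cl^{-2}.$$
For $\delta<1/t$ the probability is zero. Integrating in $l$ proves the first claim. The second quantity is at most $R^2\log^{1/2}(et/T_{i,t})$, so Cauchy–Schwarz proves the second claim. ∎

We now introduce the scores. Let $t_0$ be the first time at which every arm has ten pulls. It is finite by Lemma 4, and after it every $W_j$ has a finite fourth moment. Sums of scores and their moments run over $t_0<t\le n$. Write $\mathbb E_t$ for expectation given everything before round $t$.

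Let $\bar A_t$ be the arm with the largest index within $\mathcal O$, and $\bar p_t(g)$ its conditional law. Define
$$\eta_t=(\log p_{t,A_t})'(\gamma),\qquad\bar\eta_t=(\log\bar p_{t,\bar A_t})'(\gamma),\qquad\beta_t=\sum_{j\notin\mathcal O}p_{t,j}(\gamma).$$
Abbreviate $T_j=T_{j,t-1}$, and put $D_j=-\sqrt{T_j}\,(W_j-v_1)/2$ and $\mathcal B_t=(\mathbb E_t|D|^4)^{1/2}$. The moments of the inverse Gamma distribution give, almost surely,
$$(\mathbb E_tD_j^4)^{1/2}\le C\big(1+T_j(v_{j,T_j}-v_1)^2\big),\qquad\max_{t_0<t\le n}\mathcal B_t\le Cr_n^2L/n.\tag{12}$$
In the duplicated case, the second bound uses (1) for optimal arms and Lemma 4 for the others.

**Lemma 8.** For $t>t_0$, the scores $\eta_t,\bar\eta_t$ are conditionally centred, and for all $g$,
$$\mathbb E_t\eta_t^4+|(\sqrt{p_t})''(g)|_2^2\le C\mathcal B_t^2,\qquad(\mathbb E_t\bar\eta_t^4)^{1/2}+|\bar p_t''(g)|_1\le C\sum_{j\in\mathcal O}(\mathbb E_tD_j^4)^{1/2}.$$
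Moreover, $\sum_t\mathbb E_t(\eta_t-\bar\eta_t)^2=o(r_n^2)$ almost surely.

*Proof.* Let $\xi_j=\sqrt{T_j}(\theta_j-m_{j,T_j})$ and $\Xi=\xi\cdot D$. Up to a shift common to all indices, increasing $g$ by $\varepsilon$ is the same as shifting the standard normal vector $\xi$ by $\varepsilon D$. Given $W$, this shift has likelihood ratio $\exp(\varepsilon\Xi-\varepsilon^2|D|^2/2)$. If $A(g)$ denotes the winning arm at $g$, then
$$p'_{t,a}(g)=\mathbb E_t[\Xi\,\mathbf 1\{A(g)=a\}],\qquad p''_{t,a}(g)=\mathbb E_t[(\Xi^2-|D|^2)\mathbf 1\{A(g)=a\}].$$
Given $W$, we have $\Xi\sim\mathcal N(0,|D|^2)$. Jensen's inequality bounds both $\sum_a(p'_{t,a})^4/p_{t,a}^3$ and $\sum_a(p''_{t,a})^2/p_{t,a}$ by $C\mathcal B_t^2$. This proves the first inequality. The same argument within $\mathcal O$ proves the second.

Also $\eta_t=\mathbb E_t[\Xi\mid A_t]$ and $\bar\eta_t=\mathbb E_t[\Xi\mid\bar A_t]$. For $a\in\mathcal O$, the event $\{\bar A_t=a\}$ contains $\{A_t=a\}$ and exceeds it in probability by at most $\beta_t$. If $p_{t,a}(\gamma)\ge\sqrt{\beta_t}$, Hölder's inequality shows that the means of $\Xi$ on these two events differ by at most $2\|\Xi\|_4\beta_t^{1/4}$. The event that $A_t$ is not such an arm has probability at most $(K+1)\sqrt{\beta_t}$. By Cauchy–Schwarz,
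$$\mathbb E_t(\eta_t-\bar\eta_t)^2\le C\mathcal B_t\beta_t^{1/4}.$$
Lemma 4 and Hölder's inequality give $\sum_t\beta_t^{1/4}\le Cn^{3/4}L^{1/4}$. Now apply (12). ∎

**Lemma 9.** Part 1 of Theorem 1 holds for
$$V_n=r_n^{-2}\sum_t\mathbb E_t\eta_t^2,\qquad Z_n=\frac{1}{r_n\sqrt{V_n}}\sum_t\eta_t.$$
In addition, with high probability, for all $g\in G$,
$$\sum_{t\le n}|\bar p_t(g)-\bar p_t(\gamma)|_1^2\ge c_n\min\{n,\ r_n^2(g-\gamma)^2\}.\tag{13}$$

*Proof.* **Step 1: limiting choice probabilities.** For $j\in\mathcal O$, put $x_j=T_j/n$ and $\omega_j=S_{j,T_j}/\sqrt n$. By (1), $\bar p_t(g)$ is a function of $(n,x,\omega,g)$. Uniformly on compact sets of states with all $x_j>0$, the law of $\sqrt n(\theta_j-\mu_j,\,W_j-v_j)$ converges to
$$\mathcal N\big(\omega_j/x_j,\ \operatorname{diag}(1,2v_j^2)/x_j\big).$$
Write $g=\gamma+k\sqrt n/r_n$. For bounded $k$, $\bar p_t(g)$ therefore converges uniformly to the law $\pi(k)$ of the position of the maximum of independent normal variables. Their means $\mathfrak m_j(k)$ and variances are as follows.

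- In the indifferent case, $\mathfrak m_j(k)=(1,-\gamma/2)\cdot\omega_j/x_j-kv_j/2$, and the variances are $(1+\gamma^2v_j^2/2)/x_j$.
- In the duplicated case, after a common shift and rescaling, $\mathfrak m_j(k)=\mathbf e(\gamma+k)\cdot\omega_j/x_j$, and the variances are $1/x_j$. Here $\mathbf e(g)=(1,-g/2)/\sqrt{1+g^2v_1^2/2}$.

By Lemma 8 and (12), the second derivative of $\bar p_t$ in $k$ is bounded on these compact sets. So the first derivatives also converge uniformly. In particular,
$$\frac n{r_n^2}\,\mathbb E_t\bar\eta_t^2=\iota(x,\omega)+o(1),\qquad\iota=\sum_{a\in\mathcal O}\frac{\pi_a'(0)^2}{\pi_a(0)}.$$

**Step 2: diffusion limit.** Fix $\varepsilon\in(0,\frac12]$ and rescale time as $r=t/n$. By Lemma 7, the state at $r=\varepsilon$ is tight in the region where all $x_j>0$. Pass to a subsequence along which it converges in law. Put $M(r)=r_n^{-1}\sum_{\varepsilon n<t\le rn}\bar\eta_t$, and consider the system
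$$dx_j=\pi_j(0)\,dr,\qquad d\omega_j=\sqrt{\pi_j(0)}\,\Sigma_j^{1/2}\,dB_j,\qquad dM=\sqrt\iota\,dB_0,\tag{14}$$
driven by independent Brownian motions. Its coefficients depend only on $(x,\omega)$ and are locally Lipschitz. The coefficients of $(x,\omega)$ are bounded and each $x_j$ increases. Hence (14) has a unique, nonexploding strong solution.

We use the diffusion approximation theorem (Ethier and Kurtz, 1986, Chapter 7, Theorem 4.1). It gives weak convergence to a well-posed diffusion with continuous coefficients when the initial laws converge and two conditions hold up to the exit from each compact set. The accumulated conditional drifts and covariances must match the integrated coefficients up to $o_P(1)$, and the largest jump must vanish in $L^2$.

The drifts and covariances match by Step 1, because replacing $p_t(\gamma)$ by $\bar p_t(\gamma)$ costs $O(\sum_t\beta_t/n)\to0$. The covariation of $M$ and $\omega$ is zero, since the increment of $\omega$ is centred given the samples of that round. The increments have fourth moments $O(n^{-2})$, which controls the jumps. Thus $(x,\omega,M)$ converges to the solution of (14) on $[\varepsilon,1]$.

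In the limit, $(x,\omega)$ is independent of $B_0$. Given $(x,\omega)$, the variable $M(1)$ therefore has law $\mathcal N(0,\int_\varepsilon^1\iota\,dr)$.

**Step 3: separation.** The Jacobian of the map from the means $\mathfrak m$ to $\pi$ is symmetric, with negative off-diagonal entries and zero row sums. It is therefore positive definite on the complement of the constant vectors. This is the familiar invertibility of choice probabilities (Hotz and Miller, 1993). Integrating along a segment gives, on compact sets,
$$|\pi(k)-\pi(0)|_1\ge c\max_{a,a'}\big|(\mathfrak m_a-\mathfrak m_{a'})(k)-(\mathfrak m_a-\mathfrak m_{a'})(0)\big|.\tag{15}$$
By Step 1, $\bar p_t(g)-\bar p_t(\gamma)=\pi(k)-\pi(0)+o(1)|k|$ for bounded $k$. With probability arbitrarily close to one, the states for $n/2\le t\le n$ remain in a fixed compact set.

In the indifferent case, the right side of (15) is at least $c|k|$. For large $|k|$, take optimal arms $a,a'$ with $v_a>v_{a'}$. Uniformly in $g\in G$,
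$$\sqrt n\,(Y_a(g)-Y_{a'}(g))=O_P(1)-k(v_a-v_{a'})/2.$$
So one of the two arms has probability near zero at $g$, while both have probability at least $c$ at $\gamma$. This proves (13).

In the duplicated case, $k$ is bounded. The right side of (15) is at least $c|(\mathbf e(g)-\mathbf e(\gamma))\cdot\Omega|$, where $\Omega=\omega_1/x_1-\omega_2/x_2$. The ratio of the coordinates of $\mathbf e(g)$ is $-g/2$, so $|\mathbf e(g)-\mathbf e(\gamma)|\ge c|g-\gamma|$. Under (14), $\Omega$ has positive definite quadratic variation, so its path lies in no line. Hence $\int_{1/2}^1\Omega\Omega^\top dr$ is almost surely positive definite. This holds for every subsequential limit, and (13) follows.

In both cases, letting $k\to0$ in (15) also shows that $\int_{1/2}^1\iota\,dr>0$ almost surely.

**Step 4: early rounds.** For $j\in\mathcal O$ and $t\le n$, Lemma 7 gives $\mathbb E[T_j(v_{j,T_j}-v_1)^2]\le Cr_n^2/n$. By Lemma 8 and (12),
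$$r_n^{-2}\sum_{t\le\varepsilon n}\mathbb E_t\bar\eta_t^2=O_P(\varepsilon)$$
uniformly in $n$ and $\varepsilon$. The corresponding normalised sum of scores is $O_P(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ in Step 2 proves part 1 with $\bar\eta_t$ in place of $\eta_t$, and Step 3 gives $V>0$. The last assertion of Lemma 8 transfers this to $\eta_t$. ∎

**Lemma 10.** In the indifferent and duplicated cases, (3) and (4) hold with $V_n,Z_n$ from Lemma 9 and $U_n=\{g\in G:|g-\gamma|\le L/r_n\}$.

*Proof.* **Localisation.** We use a Hellinger bound in the manner of Wong and Shen (1995). Put $H_n(g)=\sum_{t\le n}|p_t(g)-p_t(\gamma)|_1^2$. Probability vectors satisfy $\sum_a\sqrt{p_aq_a}\le\exp(-|p-q|_1^2/8)$. Successive conditioning therefore gives
$$\mathbb E\exp\big(\Lambda_n(g)/2+H_n(g)/8\big)\le1.$$

The parameter $g$ enters ERTS only through the variables $\kappa_j/g$. These are Gamma variables with rates proportional to $g$ and shapes summing to at most $t$. Comparing their densities gives
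$$p_{t,a}(g')\le(g'/g)^t\,p_{t,a}(g)\qquad\text{for }g'\ge g.$$
So for $g\le g'\le g(1+n^{-2})$, we have $\Lambda_n(g')\le\Lambda_n(g)+1$ and $|H_n(g')-H_n(g)|\le C$. Markov's inequality on a grid of $O(n^2)$ points shows that, with high probability,
$$\Lambda_n(g)\le7L-H_n(g)/4\qquad\text{for all }g\in G.$$

Since $|p_t(g)-\bar p_t(g)|_1=2\sum_{j\notin\mathcal O}p_{t,j}(g)$, we have
$$|\bar p_t(g)-\bar p_t(\gamma)|_1\le3|p_t(g)-p_t(\gamma)|_1+4\beta_t.$$
By (13) and Lemma 4, $H_n(g)\ge c_nL^2-CL$ outside $U_n$. This proves (3).

**Expansion.** The rounds up to $t_0$ contribute $o(1)$ on $U_n$, by continuity. For later rounds, write
$$\chi_t=\sqrt{\frac{p_{t,A_t}(g)}{p_{t,A_t}(\gamma)}}-1=\frac{(g-\gamma)\eta_t}2+\epsilon_t(g),\qquad\epsilon_t(g)=\int_\gamma^g(g-g')\frac{(\sqrt{p_{t,A_t}})''(g')}{\sqrt{p_{t,A_t}(\gamma)}}\,dg'.$$
By Lemma 8, the fraction in the integral has conditional second moment at most $C\mathcal B_t^2$.

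Put $\delta=L/r_n$. By (12), $\delta^4\sum_t\mathcal B_t^2=O(L^6/n)$ almost surely. We may therefore stop before this predictable sum exceeds $n^{-1/2}$, which with high probability changes nothing. Cauchy–Schwarz in $g'$ and the orthogonality of martingale increments then show that each of
$$\sum_t\sup_{U_n}\epsilon_t^2,\qquad\sum_t\mathbb E_t\sup_{U_n}\epsilon_t^2,\qquad\sup_{U_n}\Big|\sum_t(\epsilon_t-\mathbb E_t\epsilon_t)\Big|^2,$$
$$\delta^4\sum_t\eta_t^4,\qquad\delta^4\Big|\sum_t(\eta_t^2-\mathbb E_t\eta_t^2)\Big|^2$$
has expectation $O(n^{-1/2})$.

Hence, uniformly on $U_n$, $\max_t|\chi_t|=o_P(1)$. Also, both $\sum_t\chi_t^2$ and $\sum_t\mathbb E_t\chi_t^2$ equal $u^2V_n/4+o_P(1)(1+u^2)$. Finally, $\mathbb E_t(1+\chi_t)^2=1$ gives $2\mathbb E_t\chi_t=-\mathbb E_t\chi_t^2$. Therefore
$$2\sum_t\log(1+\chi_t)=2\sum_t(\chi_t-\mathbb E_t\chi_t)-\sum_t\mathbb E_t\chi_t^2-(1+o_P(1))\sum_t\chi_t^2.$$
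The first term on the right is $u\sqrt{V_n}Z_n+o_P(1)$, which proves (4). ∎

### A.4 The lower bound

**Proof of Theorem 2.** Fix $M$. Take a subsequence that attains the lower limit and along which $(V_n,Z_n)\Rightarrow(V,Z)$. By Theorem 1, the subtracted probability tends to $\mathbb P(|Z|>c\sqrt V)$.

Give $u$ the uniform prior on $[-M,M]$ and put $g=\gamma+u/r_n$. For any estimator, the average probability of the event $r_n|\tilde\gamma_n-g|\le c$ is at most
$$\mathbb E_\gamma\sup_{a\in\mathbb R}\frac1{2M}\int_{|u|\le M,\ |u-a|\le c}e^{\Lambda_n(\gamma+u/r_n)}\,du.\tag{16}$$
The variable in (16) is dominated by $(2M)^{-1}\int_{-M}^Me^{\Lambda_n(\gamma+u/r_n)}du$. This nonnegative variable has mean one and converges in law to a variable of mean one, so it is uniformly integrable. We may therefore pass to the limit in (16), replacing $\Lambda_n$ by $u\sqrt VZ-u^2V/2$.

Now $\varphi(z)e^{u\sqrt Vz-u^2V/2}=\varphi(z-u\sqrt V)$. So the limit is the best probability of guessing $u$ to within $c$ from $V$ and $X=u+Z/\sqrt V$. Among intervals of length $2c$, the centred one has the largest normal probability. Observations with $|X|\le M$ thus contribute at most $\mathbb P(|Z|\le c\sqrt V)$.

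The remaining observations contribute at most $\mathbb P(|X|>M)$. Since $1/V_n=O_P(1)$, this tends to zero as $M\to\infty$, uniformly over subsequential limits. The inequality follows.

For equality, let $u_n\to u$ and $g_n=\gamma+u_n/r_n$. The same uniform integrability and change of variables give
$$\mathbb P_{g_n}(r_n|\hat\gamma_n-g_n|>c)\to\mathbb E\Big[e^{u\sqrt VZ-u^2V/2}\,\mathbf 1\{|Z/\sqrt V-u|>c\}\Big]=\mathbb P(|Z|>c\sqrt V).\qquad∎$$
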